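# On Smooth Complete Graph Kernels: Counting Hardness and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph kernel is complete if it distinguishes all non-isomorphic graphs. Gärtner, Flach and Wrobel showed that complete kernels are at least as hard to compute as graph isomorphism, a problem now known to have a quasi-polynomial algorithm.

This paper shows that smoothness raises the bound to #P-hardness. We consider kernels on weighted graphs of all sizes that ignore isolated vertices and obey explicit exponential bounds on their derivatives. If such a kernel is analytic and complete, and takes rational values of polynomial length, then it is #P-hard under zero-error randomized reductions. High-precision evaluation is also #P-hard if the kernel is only infinitely differentiable but separates graphs by a polynomially bounded power of the edge weight. Both results are sharp: after an arbitrarily small change of one exponent in either hypothesis, there are strictly positive definite kernels that are no harder than graph isomorphism. On unweighted graphs we prove non-uniform #P-hardness for complete kernels that have short rational values and are rapidly convergent series of homomorphism counts.

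## 1 Introduction

A learning algorithm that sees its data through a kernel can only tell apart what the kernel tells apart. For graphs, the price of losing no information was first studied by Gärtner, Flach and Wrobel [11]. They proved that every complete kernel is at least as hard as graph isomorphism (GI), and that one particular complete kernel, which counts common subgraphs, is NP-hard. They then proposed walk kernels, which are power series in the adjacency matrix and extend naturally to graphs with weights on the edges.

The first of these bounds is still the standard argument against complete kernels [12]. However, GI can be decided in quasi-polynomial time [1] and may well be in P. The bound cannot be improved in general, because the indicator function of isomorphism is a complete kernel. That kernel is useless for learning, as it jumps from one to zero under the smallest change of an edge weight. This leaves open whether a fast isomorphism test would give a complete kernel that depends on the weights as regularly as the walk kernels do.

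We study this question for kernels that are defined on weighted graphs of all sizes and ignore isolated vertices. No form of the feature space is prescribed. Below, "analytic" and "tame" refer to the derivative bounds of Definition 3, and hardness refers to high-precision evaluation under zero-error randomized Turing reductions.

- A tame kernel is #P-hard if non-isomorphic $n$-vertex graphs with a small edge weight $\gamma$ have squared distance at least $2^{-\mathrm{poly}(n)\log(1/\gamma)}$ in feature space (Theorem 1).
- An analytic kernel is #P-hard if this squared distance is at least $2^{-\mathrm{poly}(n)}$ for a single, suitably small $\gamma$ (Theorem 2). In particular, no complete analytic kernel can be computed exactly in polynomial time, even with an oracle for GI, unless the polynomial hierarchy collapses.
- For any $\varepsilon>0$, replace $\log(1/\gamma)$ by $\log^{1+\varepsilon}(1/\gamma)$ in the first statement, or replace the factor $r!$ in the analytic bound on $r$-th derivatives by $(r!)^{1+\varepsilon}$. Then there are strictly positive definite examples computable in polynomial time with an oracle for GI (Theorem 3).

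Section 1.1 explains the idea of the proofs, and Section 2 fixes terminology. Section 3 contains the main reduction, which Section 4 applies to kernels. Section 5 constructs the examples, and Section 6 treats unweighted graphs. Related work and open questions follow in Sections 7 and 8.

### 1.1 Motivation and Approach

Multiply all edge weights by $\gamma$ and expand the kernel in powers of $\gamma$. Each coefficient is a linear combination of homomorphism counts, and it can be recovered from kernel values. Some non-isomorphic graphs can only be distinguished by patterns of large treewidth. Our hypotheses force such a pattern to occur in a coefficient of polynomially bounded order.

The difficulty is that this coefficient may involve exponentially many patterns, with arbitrary signs and degrees, and we do not know which ones occur. We therefore do not try to isolate a pattern. We build a graph with many automorphisms and write a Boolean formula into the multiplicities of some of its vertices. The symmetry leaves only one possible invariant of a certain degree in these multiplicities, and its value is the number of satisfying assignments. So *every* linear combination yields a multiple of this number. Choosing the rest of the graph at random makes the multiple non-zero.

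## 2 Graphs and Kernels

### 2.1 Basic Terminology

A *weighted graph* on $n$ vertices is a symmetric matrix $A\in[0,1]^{n\times n}$. The set of these is $\mathcal A_n$, and $\mathcal A=\bigcup_n\mathcal A_n$. A simple graph is identified with its adjacency matrix. A vertex is *isolated* if its row is zero. We write $A\simeq B$ if the two matrices agree up to renumbering after their isolated vertices are deleted. Lower bounds for this class of graphs carry over to directed and labeled graphs by restriction.

**Definition 1.** A *kernel* is a symmetric positive semidefinite function $k:\mathcal A\times\mathcal A\to\mathbb R$ that depends only on the $\simeq$-classes of its arguments. Put
$$\operatorname{dist}^2(A,B)=k(A,A)-2k(A,B)+k(B,B).$$
The kernel is *complete* if $\operatorname{dist}^2(A,B)>0$ whenever $A\not\simeq B$. It has *short values* if on rational inputs its value is a rational number of length polynomial in the input length.

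Invariance under adding isolated vertices is a real assumption, and it is the only link we require between graphs of different sizes. A vertex that should count despite having no neighbors can be given a diagonal weight.

**Definition 2.** To *evaluate* a real function is to approximate it within $2^{-b}$, given a rational input and $b$ in unary. A function is *#P-hard* if, with an oracle that evaluates it, the satisfying assignments of a CNF formula can be counted by a zero-error randomized algorithm in expected polynomial time.

### 2.2 Regularity

Let $\partial^rk$ denote any partial derivative of total order $r\ge0$ of the restriction of $k$ to $\mathcal A_n\times\mathcal A_n$. This restriction has at most $2n^2$ variables. Throughout, $n\ge2$, and $c$ is a positive integer that depends only on the kernel and may be enlarged when convenient.

**Definition 3.** A kernel is *tame* if, on the region where all weights are at most $2^{-n^c}$, it is infinitely differentiable and
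$$|\partial^rk|\le2^{(n+r)^c}.$$
It is *analytic* if there are numbers $1\le R_n\le2^{n^c}$ such that, on the region where all weights are at most $1/R_n$, it is infinitely differentiable and
$$|\partial^rk|\le2^{n^c}R_n^r\,r!.$$

Analytic kernels are tame. By Cauchy's estimates, a kernel is analytic if it extends holomorphically to complex weights of modulus at most $2/R_n$ and is bounded there by $2^{n^c}$. Our lower bounds only use values on these regions, so the kernel need not be defined elsewhere. Examples are the exponential and geometric direct product kernels of [11], with the term for walks of length zero omitted.

### 2.3 Homomorphism Counts

A *pattern* is a finite multigraph $F$, possibly with loops. Its treewidth is that of the underlying simple graph. Sums over patterns run over isomorphism types. For a symmetric matrix $A$ and vertex weights $x$, let
$$\hom(F,A;x)=\sum_{\varphi:V(F)\to V(A)}\ \prod_{u\in V(F)}x_{\varphi(u)}\prod_{uv\in E(F)}A_{\varphi(u)\varphi(v)}.$$
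We omit $x$ if all vertex weights are one. Restricting the sum to injective maps defines $\operatorname{inj}(F,A)$. The number of vertex permutations preserving $F$ is $\operatorname{aut}(F)$.

For non-negative integers $x_i$, the *blow-up* $A[x]$ has $x_i$ copies of vertex $i$, with weight $A_{ij}$ between any copy of $i$ and any copy of $j$. Then $\hom(F,A;x)=\hom(F,A[x])$. The following expansion is standard; see [13] for background.

**Proposition 1.** *Let $f:\mathcal A\to\mathbb R$ be constant on $\simeq$-classes and a polynomial of degree at most $d$ on each $\mathcal A_n$. Then $f=\sum_F\alpha_F\hom(F,\cdot)$, where $F$ runs over patterns with at most $d$ edges and no isolated vertices.*

*Proof.* A monomial describes a pattern without isolated vertices. By invariance under renumbering, its coefficient depends only on the type of this pattern. Setting rows to zero shows that the coefficient is independent of $n$. Thus $f$ is a linear combination of the functions $\operatorname{inj}(F,\cdot)$. Finally, $\hom(F,\cdot)=\sum_\pi\operatorname{inj}(F/\pi,\cdot)$, where $\pi$ runs over the partitions of $V(F)$ and quotients keep all edges. This system is unitriangular and can be inverted. □

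We use two published results.

**Fact A** (Chekuri and Chuzhoy [4], with [16]). There is an integer $c_0$ such that every graph of treewidth at least $s^{c_0}$ contains every planar graph $W$ on $s\ge2$ vertices as a minor. If $W$ has maximum degree three, the graph therefore contains a subdivision of $W$.

**Fact B** (Cai, Fürer and Immerman [3], with Dvořák [7]). Given $t$, one can construct in time polynomial in $t$ non-isomorphic simple graphs $G_t,G'_t$ with equally many vertices such that $\hom(F,G_t)=\hom(F,G'_t)$ for all $F$ of treewidth less than $t$.

Fact B extends from simple graphs $F$ to all patterns. On a simple target, parallel edges have no effect and loops make the count zero.

### 2.4 Values of Polynomials

By Lagrange's formula, the coefficients of a univariate polynomial of degree at most $m$ are bounded in absolute value by
$$K(m,L)=(m+1)(L+1)^m$$
times its largest absolute value on any $m+1$ distinct points of $[L]=\{1,\dots,L\}$. This gives a quantitative form of the Schwartz–Zippel lemma.

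**Proposition 2.** *Let $C$ be a real polynomial of degree at most $m$ in $\nu$ variables, with a coefficient of absolute value at least $\mu$. If $L\ge2\nu m$, then $|C|\ge\mu K(m,L)^{-\nu}$ on at least half of $[L]^\nu$.*

*Proof.* Regard $C$ as a polynomial in the last $\nu-1$ variables whose coefficients are polynomials in the first. One of these has a coefficient of absolute value at least $\mu$. It is therefore smaller than $\mu/K(m,L)$ in absolute value on at most $m$ points of $[L]$. Substitute random values for the variables one at a time and repeat this argument. The total probability of failure is at most $\nu m/L$. □

## 3 Linear Combinations of Homomorphism Counts

This section shows how to count satisfying assignments with black-box access to a linear combination that contains a pattern of large treewidth.

### 3.1 Tensor Networks

Let $W$ be a connected simple graph of maximum degree three with an odd number $s>1$ of vertices. Write $\delta(v)$ for the set of edges at $v$. Let $\beta_1,\dots,\beta_4$ be the standard basis of $\mathbb R^4$, and let $\Sigma=\{\pm\beta_1,\dots,\pm\beta_4\}$.

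**Definition 4.** A *network* $T$ on $W$ assigns to each vertex $v$ a multilinear form $T_v$ with one argument in $\mathbb R^4$ for each edge in $\delta(v)$. Its *entries* are the values of these forms on tuples of basis vectors. Its *value* is
$$Z(T)=\sum_{\sigma:E(W)\to[4]}\ \prod_{v\in V(W)}T_v\big((\beta_{\sigma(e)})_{e\in\delta(v)}\big).$$

**Proposition 3.** *For each $w\ge2$ there is a planar graph $W$ as above with $s=2w^2-1$ and the following property. From a CNF formula with $w$ variables and $w$ clauses, one can compute in polynomial time a network on $W$ with entries in $\{0,1\}$ whose value is the number of satisfying assignments.*

*Proof.* Start from the $w\times w$ grid, with a row for each variable and a column for each clause. Cell $(i,j)$ has a state $(p,q)\in\{0,1\}^2$ and imposes three conditions.

- Its horizontal edges carry $p$, the value of variable $i$.
- Its upper edge carries $q$. In the first row, $q=0$ is required instead.
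- Its lower edge carries the bit "$q=1$, or setting variable $i$ to $p$ satisfies clause $j$". In the last row, this bit must be one instead.

Split every cell except $(1,1)$ into two adjacent vertices. One takes the left and upper edges, the other takes the right and lower edges, and the new edge carries the state. The state of cell $(1,1)$ is determined by its right edge. The resulting graph is connected and planar and has maximum degree three.

Each edge carries one of at most four values. Let the entries of $T_v$ indicate whether the conditions at $v$ hold, with entry zero for unused values. The valid labelings of the edges then correspond bijectively to the satisfying assignments. □

Every formula can be brought into this shape by repeating clauses and adding unused variables. Put $t(w)=(2w^2)^{c_0}$. By Fact A, every pattern of treewidth at least $t(w)$ contains a subdivision of this graph $W$.

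Let $\Gamma$ be the group of signed $4\times4$ permutation matrices. An element $g\in\Gamma^{E(W)}$ acts on networks by $(gT)_v(\xi)=T_v((g_e^{-1}\xi_e)_{e\in\delta(v)})$.

**Proposition 4.** *Every homogeneous polynomial of degree $s$ in the entries of $T$ that is invariant under $\Gamma^{E(W)}$ is a scalar multiple of $Z$.*

*Proof.* Consider a monomial that occurs in the polynomial, and let $d_v$ be its degree in the entries of $T_v$. Fix an edge $e=uv$ and an index $i\in[4]$. Changing the sign of $\beta_i$ on $e$ preserves the polynomial. Hence an even number of factors of the monomial belong to $T_u$ or $T_v$ and have index $i$ on $e$.

Summing over $i$ shows that $d_u+d_v$ is even. Since $W$ is connected, all $d_v$ have the same parity. These $s$ numbers have the odd sum $s$, so they all equal one. The two factors at an edge must then have the same index on it, so the monomial is a term of $Z$. The permutation matrices act transitively on these terms, and thus all terms have the same coefficient. □

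### 3.2 A Symmetric Target Graph

Fix a finite linear combination $f=\sum_F\alpha_F\hom(F,\cdot)$.

**Definition 5.** A *scaffold* is a finite set $I=V(W)\sqcup U$ in which each element $i$ has a set $S(i)\subseteq E(W)$ of *channels*. We require $S(v)=\delta(v)$ for $v\in V(W)$ and $|S(u)|\le1$ for $u\in U$. Distinct elements thus share at most one channel.

The *parameters* $\theta$ consist of a number $x_u$ for each $u\in U$, a number $p_{ij}$ for each unordered pair in $I$ (allowing $i=j$), and a number $a_{ij}$ for each pair of distinct elements that share a channel.

The matrix $M_\theta$ has vertices $(i,\xi)$ with $i\in I$ and $\xi\in\Sigma^{S(i)}$. The weight between $(i,\xi)$ and $(j,\eta)$ is $p_{ij}+a_{ij}$ if $i\ne j$ share a channel $e$ and $\xi_e=\eta_e$. Otherwise it is $p_{ij}$.

Given a network $T$, give $(u,\xi)$ the vertex weight $x_u$ for $u\in U$, and give $(v,\xi)$ the vertex weight $y+zT_v(\xi)$ for $v\in V(W)$. Call these weights $X$, and put
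$$H(y,z)=\sum_F\alpha_F\hom(F,M_\theta;X).$$
Let $Q(\theta,T)$ be the coefficient of $y^0z^s$ in $H$. Finally, let $T^0$ be the network with $T^0_v(\xi)=\prod_{e\in\delta(v)}\langle\xi_e,\beta_1\rangle$, and put $C(\theta)=Q(\theta,T^0)$.

**Proposition 5.** *For all $\theta$ and $T$ we have $Q(\theta,T)=C(\theta)Z(T)$.*

*Proof.* For $g\in\Gamma^{E(W)}$, the map $(i,\xi)\mapsto(i,(g_e\xi_e)_{e\in S(i)})$ is an automorphism of $M_\theta$. It carries the vertex weights for $T$ to those for $gT$. So $Q(\theta,\cdot)$ is invariant, and it is homogeneous of degree $s$. Apply Proposition 4 and use $Z(T^0)=1$. □

We need an explicit expansion of $C$. A map from $V(F)$ to the vertices of $M_\theta$ consists of a map $\varphi:V(F)\to I$ and a *label* in $\Sigma^{S(\varphi(u))}$ for each $u\in V(F)$. By Proposition 5, replacing each $T_v^0$ by $z_vT_v^0$ turns $Q$ into $C\prod_vz_v$. Comparing coefficients of $\prod_vz_v$ shows that $C$ is the sum of the contributions of those $\varphi$ that hit each element of $V(W)$ exactly once. We call such maps *admissible*.

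The *universal scaffold of order $D$* has $D$ elements of $U$ for each of the $|E(W)|+1$ possible channel sets.

**Proposition 6.** *Suppose the pattern $F_0$ has at most $D$ vertices and contains a subdivision of $W$. For the universal scaffold of order $D$, the polynomial $C(\theta)$ has a coefficient of absolute value at least $|\alpha_{F_0}|$.*

*Proof.* Identify $V(F_0)$ with a subset of $I$ as follows. The branch vertices of the subdivision become $V(W)$. The inner vertices of the path representing $e$ become elements of $U$ with channel $e$. All other vertices become elements without a channel. Let $P$ be the set of edges on the paths, and consider the monomial
$$\prod_{u\in V(F_0)\cap U}x_u\ \prod_{ij\in P}a_{ij}\prod_{ij\in E(F_0)\setminus P}p_{ij},$$
where edges are counted with multiplicity.

A contribution to this monomial comes from a pattern $F$, an admissible map $\varphi$, and a choice of the summand $p$ or $a$ for each edge of $F$. The $x$-factors force $\varphi$ to be a bijection onto $V(F_0)$. The other factors force it to preserve edge multiplicities. Hence only $F=F_0$ contributes.

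For each such choice, sum over the labels. The $a$-factors force the labels on channel $e$ to agree along the whole path representing $e$. The sum is therefore
$$\prod_{e\in E(W)}\ \sum_{\xi\in\Sigma}\langle\xi,\beta_1\rangle^2=2^{|E(W)|}.$$
At least one choice exists, so the coefficient is a positive integer multiple of $\alpha_{F_0}$. □

### 3.3 The Reduction

**Proposition 7.** *Let $f=\sum_F\alpha_F\hom(F,\cdot)$, where all patterns have at most $D$ vertices and at most $D$ edges. Suppose $|\alpha_F|\ge2^{-b}$ for some $F$ of treewidth at least $t(w)$. Given $D$, $b$ and an oracle evaluating $f$, one can count the satisfying assignments of a formula with $w$ variables and $w$ clauses with zero error in expected time $\mathrm{poly}(w,D,b)$. The queries are symmetric matrices with polynomially bounded non-negative integer entries.*

*Proof.* Take $W$ and $T$ from Proposition 3, and use the universal scaffold of order $D$. It has $\nu=\mathrm{poly}(w,D)$ parameters, and $C$ has degree at most $2D$. Put $L=4\nu D$ and $\mu=2^{-b}K(2D,L)^{-\nu}$. By Propositions 6 and 2, a random $\theta\in[L]^\nu$ satisfies $|C(\theta)|\ge\mu$ with probability at least $1/2$.

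The matrix $M_\theta$ has at most $8^3|I|$ vertices. On arguments from $\Sigma$, the forms $T_v$ take values in $\{0,\pm1\}$. For $y\in\{D,\dots,2D\}$ and $z\in\{0,\dots,D\}$, all vertex weights are therefore non-negative integers, and $H(y,z)$ is the value of $f$ on a blow-up of polynomial size. As $H$ has degree at most $D$, interpolation recovers $Q(\theta,T)$ and loses only polynomially many bits of precision. The same applies to $T^0$.

Compute approximations $\tilde Q$ and $\tilde C$ of $Q(\theta,T)$ and $C(\theta)$ within $\mu2^{-w-4}$. Draw new values of $\theta$ until $|\tilde C|\ge\mu/2$, which takes at most two trials in expectation. By Proposition 5 and $0\le Z(T)\le2^w$,
$$\left|\frac{\tilde Q}{\tilde C}-Z(T)\right|\le\frac{(1+2^w)\,\mu2^{-w-4}}{\mu/2}\le\frac14.$$
Rounding gives $Z(T)$. □

The algorithm never learns a pattern or a coefficient of $f$.

## 4 Complete Smooth Kernels

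For a tame kernel and non-negative symmetric matrices $A,B$, let $k_d(A,B)$ be the Taylor coefficient of order $d$ of $\gamma\mapsto k(\gamma A,\gamma B)$ at zero. Matrices of different sizes are first padded with isolated vertices. By the chain rule, $k_d(\cdot,B)$ is a polynomial of degree at most $d$ for each size. It is also constant on $\simeq$-classes, so Proposition 1 applies to it.

**Proposition 8.** *Let $k$ be tame, and let $A,B$ have at most $N$ vertices and integer entries in $[0,L]$. With an oracle evaluating $k$, one can approximate $k_d(A,B)$ within $2^{-b}$ in time $\mathrm{poly}(N,L,d,b)$.*

*Proof.* Put $h(\gamma)=k(\gamma A,\gamma B)$. For $0\le\gamma\le2^{-N^c}/L$ we have $|h^{(r)}(\gamma)|\le(2N^2L)^r2^{(N+r)^c}$. If $d\tau$ lies in this interval, then
$$\tau^{-d}\sum_{i=0}^d(-1)^{d-i}\binom di h(i\tau)$$
equals $h^{(d)}$ at some point of $[0,d\tau]$. It thus differs from $h^{(d)}(0)$ by at most $d\tau\sup|h^{(d+1)}|$. It suffices to take $\tau=2^{-\mathrm{poly}(N,L,d,b)}$ and to evaluate $h$ to polynomially many bits. □

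**Proposition 9.** *Let $k$ be tame, and put $\Delta_t(\gamma)=\operatorname{dist}^2(\gamma G_t,\gamma G'_t)$. Suppose there is a polynomial $q$ such that every $\Delta_t$ has a Taylor coefficient at zero of order at most $q(t)$ and absolute value at least $2^{-q(t)}$. Then $k$ is #P-hard.*

*Proof.* Given a formula with $w$ variables and clauses, put $t=t(w)$, $q=q(t)$, $G=G_t$ and $G'=G'_t$. Let $n$ be the number of vertices of $G$. The coefficient of order $d$ of $\Delta_t$ is
$$\big(k_d(G,G)-k_d(G',G)\big)+\big(k_d(G',G')-k_d(G,G')\big).$$
For some $d\le q$, one of the two brackets has absolute value at least $2^{-q-1}$. Using Proposition 8, we can find $d\le q$ and $B\in\{G,G'\}$ such that $f=k_d(\cdot,B)$ satisfies $|f(G)-f(G')|\ge2^{-q-2}$.

Expand $f$ by Proposition 1. There are at most $(4q^2+1)^q$ patterns. Each has at most $2q$ vertices, and hence at most $n^{2q}$ homomorphisms to $G$ or $G'$. By Fact B, patterns of treewidth less than $t$ contribute nothing to $f(G)-f(G')$. So some pattern of treewidth at least $t$ has
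$$|\alpha_F|\ge2^{-q-2}(4q^2+1)^{-q}n^{-2q}.$$
Apply Proposition 7 with $D=2q$, and answer its queries by Proposition 8. □

We now give two conditions under which such a coefficient exists.

**Theorem 1.** *Let $k$ be a tame kernel. Suppose that*
$$\operatorname{dist}^2(\gamma G,\gamma G')\ge\gamma^{n^c}$$
*for all non-isomorphic simple graphs $G,G'$ on $n$ vertices and all $0<\gamma\le2^{-n^c}$. Then $k$ is #P-hard.*

*Proof.* Let $G_t$ have $n$ vertices, and put $m=n^c$. On $[0,2^{-m}]$ we have
$$|\Delta_t^{(m+1)}|\le M:=4(2n^2)^{m+1}2^{(n+m+1)^c}.$$
The point $\gamma=1/(2M)$ lies in this interval. At this point, the Taylor polynomial of degree $m$ is at least $\gamma^m-M\gamma^{m+1}=\gamma^m/2$. One of its coefficients therefore has absolute value at least $\gamma^m/(2m+2)=2^{-\mathrm{poly}(t)}$. Apply Proposition 9. □

**Theorem 2.** *Let $k$ be an analytic kernel. Suppose that for all non-isomorphic simple graphs $G,G'$ on $n$ vertices there is some $0<\gamma\le1/(4n^2R_n)$ with*
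$$\operatorname{dist}^2(\gamma G,\gamma G')\ge2^{-n^c}.$$
*Then $k$ is #P-hard. In particular, every complete analytic kernel with short values is #P-hard.*

*Proof.* Let $G_t$ have $n$ vertices. On $[0,1/R_n]$ we have $|\Delta_t^{(r)}|/r!\le4\cdot2^{n^c}(2n^2R_n)^r$. Take $r=2n^c+3$. At the given $\gamma$, the Taylor polynomial of degree $r-1$ approximates $\Delta_t$ within $4\cdot2^{n^c-r}=2^{-n^c-1}$. One of its coefficients thus has absolute value at least $2^{-n^c-1}/r$, and Proposition 9 applies.

For the last statement take $\gamma=2^{-n^c}/(4n^2)$. The squared distance is then a positive rational number of polynomial length, so it is at least $2^{-\mathrm{poly}(n)}$. □

Both proofs use the separation hypothesis only for the pairs $G_t,G'_t$.

**Corollary 1.** *If a complete analytic kernel can be computed exactly, as a rational number, in polynomial time, then $\mathrm{P}^{\#\mathrm P}=\mathrm{ZPP}$. If this can be done with an oracle for GI, then the polynomial hierarchy collapses. The same holds for strictly positive definite analytic kernels.*

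*Proof.* In both cases the kernel has short values, so Theorem 2 applies. In the second case Toda's theorem [17] gives $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}\subseteq\mathrm{ZPP}^{\mathrm{NP}}\subseteq\Sigma_2^p$. Strict positive definiteness implies completeness. □

The class #P is the right one for these kernels, as a weighted version of the subgraph kernel shows.

**Proposition 10.** *Some complete analytic kernel can be computed exactly in polynomial time with a #P oracle.*

*Proof.* Let $h(x)=x/(8-x)=\sum_{i\ge1}(x/8)^i$, and define
$$k(A,B)=\sum_{E,\sigma}\ \prod_{uv\in E}h\big(A_{uv}B_{\sigma(u)\sigma(v)}\big).$$
Here $E$ runs over the sets of unordered pairs of vertices of $A$, loops included, and $\sigma$ runs over the injections from the vertices covered by $E$ into $V(B)$. Expanding $h$ gives
$$k(A,B)=\sum_F\frac{\operatorname{inj}(F,A)\operatorname{inj}(F,B)}{8^{|E(F)|}\operatorname{aut}(F)},$$
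summed over patterns without isolated vertices. So $k$ is a kernel. It is complete because its features span all invariant polynomials on $\mathcal A_n$, and invariant polynomials separate the orbits of a finite group.

For complex weights of modulus at most two we have $|h|\le1$ and $|k|\le2^{n^2}n^n$, so $k$ is analytic. The at most $n^4$ values of $h$ that occur have a product of denominators of polynomial length. After multiplication by this product, $k(A,B)$ is a sum of polynomial-time computable non-negative integers, indexed by strings of polynomial length. Such a sum is a #P function. □

## 5 Kernels Based on Rounding

This section shows that the exponents in Theorems 1 and 2 cannot be relaxed. We round the weights at every scale and test the rounded graphs for isomorphism. Each scale is faded out near the points where its rounding jumps.

Fix an integer $\ell\ge1$. Let
$$\psi(x)=\exp\big(1-\cos(\pi x)^{-2\ell}\big),$$
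with $\psi=0$ on $\frac12+\mathbb Z$. Then $0\le\psi\le1$ and $\psi(0)=1$. Let $\lfloor A\rceil$ denote entrywise rounding to the nearest integer, with ties rounded down.

**Definition 6.** Put $\omega_j(A)=\prod_{u\le v}\psi(2^jA_{uv})$. For weights $0<\lambda_j\le2^{-j}$, the *rounding kernel* is
$$k(A,B)=\sum_{j\ge0}\lambda_j\,\omega_j(A)\,\omega_j(B)\,\mathbf 1\big[\lfloor2^jA\rceil\simeq\lfloor2^jB\rceil\big].$$

**Theorem 3.** *For either choice of weights below, the rounding kernel is strictly positive definite on $\simeq$-classes and infinitely differentiable on every $\mathcal A_n\times\mathcal A_n$. It can be evaluated in polynomial time with an oracle for GI, and hence in quasi-polynomial time. Moreover, the following hold for all non-isomorphic simple graphs $G,G'$ on $n$ vertices and all $0<\gamma\le1$, with constants that depend only on $\ell$.*

*(a) If $\lambda_j=2^{-j^{1+1/\ell}}$, then $k$ is tame and*
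$$\operatorname{dist}^2(\gamma G,\gamma G')\ge2^{-O(n^2)-(\log_2(2/\gamma))^{1+1/\ell}}.$$

*(b) If $\lambda_j=\exp(-4^{\ell j})$, then $|\partial^rk|\le R^r(r!)^{1+1/\ell}$ for a constant $R$, and*
$$\operatorname{dist}^2(\gamma G,\gamma G')\ge\exp\big(-O(n^2)-(2/\gamma)^{2\ell}\big).$$

In (b), the weight $\gamma=1/(4n^2R)$ gives separation $2^{-\mathrm{poly}(n)}$. Thus only the exponent of $r!$ differs from the hypotheses of Theorem 2.

*Proof. Definiteness.* Each summand is positive semidefinite, with one feature for each $\simeq$-class of integer matrices. It ignores isolated vertices because $\psi(0)=1$. Consider finitely many pairwise inequivalent weighted graphs. For a real number $x$, the number $2^jx$ lies in $\frac12+\mathbb Z$ for at most one $j$. So for large $j$, the factor $\omega_j$ is positive on all the graphs. Also, for large $j$, the map $x\mapsto\lfloor2^jx\rceil$ is injective on the set consisting of zero and all their entries. The Gram matrix of the $j$-th summand is then diagonal with positive diagonal.

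*Evaluation.* The terms with $j>b+1$ sum to at most $2^{-b-1}$. Each remaining term requires approximations of elementary functions and one isomorphism test for edge-colored graphs. That test reduces to GI in polynomial time.

*Separation.* Choose $j\ge0$ with $2^j\gamma\in[2/3,4/3)$. The rounded matrices are then $G$ and $G'$, and $\psi(2^j\gamma)\ge\exp(-4^\ell)$. The $j$-th summand alone contributes at least $\lambda_j\exp(-4^\ell n^2)$ to the squared distance. Both bounds follow from $2^j\le2/\gamma$.

*Derivatives.* Applying $v^r\le r!\,e^v$ with $v=\ell u^{2\ell}$ gives
$$u^r\le(r!)^{1/(2\ell)}\exp(u^{2\ell}/2)\qquad(u\ge0).\tag{1}$$
Let $x$ be real with $\tau=|\cos\pi x|>0$. For a small constant $\kappa>0$, the real part of $\cos(\pi\zeta)^{-2\ell}$ is at least $\tau^{-2\ell}/2$ on the complex disc $|\zeta-x|\le\kappa\tau$. Cauchy's estimate yields
$$|\psi^{(r)}(x)|\le r!\,(\kappa\tau)^{-r}\exp(1-\tau^{-2\ell}/2).$$
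All derivatives therefore tend to zero at $\frac12+\mathbb Z$, and $\psi_0=\psi\cdot\mathbf 1_{[-1/2,1/2]}$ is infinitely differentiable. By (1), and by $\psi\le1$ for $r=0$, we get $|\psi_0^{(r)}|\le R^r(r!)^{1+1/(2\ell)}$ with $R=e/\kappa$.

Apart from the factor $\lambda_j$, the $j$-th summand of $k$ is the sum of
$$\prod_{u\le v}\psi_0(2^jA_{uv}-Y_{uv})\,\psi_0(2^jB_{uv}-Y'_{uv})$$
over all pairs $Y\simeq Y'$ of symmetric integer matrices. The supports of these products have disjoint interiors. Hence
$$|\partial^rk|\le R^r(r!)^{1+1/(2\ell)}\sum_{j\ge0}\lambda_j2^{jr},$$
and convergence of the last series justifies differentiating term by term.

In case (a), the terms of this series with $j\ge(r+1)^\ell$ are at most $2^{-j}$, and the others are at most $2^{r(r+1)^\ell}$. So $k$ is tame. In case (b), inequality (1) with $u=2^j$ bounds the series by $(r!)^{1/(2\ell)}\sum_j\exp(-4^{\ell j}/2)\le(r!)^{1/(2\ell)}$. □

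## 6 Extension to Unweighted Graphs

The reduction of Section 3 uses random edge weights because it does not know the patterns. If it is given advice, simple graphs suffice. In this section all graphs and patterns are simple, and kernels need only be invariant under ordinary isomorphism.

**Proposition 11.** *Let $f=\sum_F\alpha_F\hom(F,\cdot)$, summed over simple graphs with at most $D$ vertices. Suppose $|\alpha_{F_0}|\ge2^{-b}$ for some $F_0$ of treewidth at least $t(w)$. Then a circuit of size $\mathrm{poly}(w,D,b)$, with oracle gates that evaluate $f$ on simple graphs, counts the satisfying assignments of every formula with $w$ variables and $w$ clauses.*

*Proof.* Fix a subdivision of $W$ in $F_0$, with edge set $P$. For $P\subseteq E\subseteq E(F_0)$ put $F_E=(V(F_0),E)$ and
$$\rho(E)=\sum_{P\subseteq E'\subseteq E}\alpha_{F_{E'}}\operatorname{aut}(F_{E'}).$$
By inclusion–exclusion, $\alpha_{F_0}\operatorname{aut}(F_0)$ is a signed sum of the numbers $\rho(E)$. So we can fix $E$ with $|\rho(E)|\ge2^{-b-D^2}$.

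Use the scaffold $I=V(F_0)$, with channels as in the proof of Proposition 6. Set $a_{ij}=1$ on $P$, set $p_{ij}=1$ on $E\setminus P$, and set all other $a_{ij}$ and $p_{ij}$ to zero. Then $M_\theta$ and its blow-ups are simple graphs, and $C$ is a polynomial in the $x_u$ alone.

Consider the coefficient of $\prod_{u\in U}x_u$. An admissible map that contributes to it is a bijection $V(F)\to I$ taking $E(F)$ onto some $E'\subseteq E$. The sum over the labels factors over the channels. The factor for $e$ is two if $E'$ contains the whole path representing $e$. Otherwise it is zero, because the two ends of the path are then labeled independently and $\sum_{\xi\in\Sigma}\langle\xi,\beta_1\rangle=0$. Each $E'$ arises from exactly $\operatorname{aut}(F_{E'})$ bijections. The coefficient is therefore $2^{|E(W)|}\rho(E)$.

By Proposition 2, there are polynomially bounded positive integers $x_u$ with $|C|\ge2^{-\mathrm{poly}(w,D,b)}$. Wire the scaffold and its parameters into the circuit, and interpolate and round as in Proposition 7. □

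**Theorem 4.** *Let $k$ be a kernel on simple graphs with an expansion $k(G,B)=\sum_F\alpha_F(B)\hom(F,G)$. Suppose there is $\varepsilon>0$ such that*
$$\sum_{|V(F)|=j}|\alpha_F(B)|\le2^{n^c-j^{1+\varepsilon}}$$
*for all $j$ and all $B$ on $n$ vertices. If $k$ is complete and has short values, then it is #P-hard under reductions by polynomial-size oracle circuits.*

*Proof.* Let $t=t(w)$, and let $G_t$ have $n$ vertices. As $\operatorname{dist}^2(G_t,G'_t)\ge2^{-\mathrm{poly}(n)}$, we can fix $B\in\{G_t,G'_t\}$ with $|k(G_t,B)-k(G'_t,B)|\ge2^{-\mathrm{poly}(n)}$. Let $f_j$ be the part of the expansion of $k(\cdot,B)$ with $|V(F)|=j$.

Let $G$ have $N$ vertices, and let $G[z]$ be its blow-up with $z$ copies of each vertex. Then
$$k(G[z],B)=\sum_jz^jf_j(G),\qquad|f_j(G)|\le2^{n^c-j^{1+\varepsilon}}N^j.$$
Suppose $\log_2((J+1)N)\le J^\varepsilon/2-1$. For $z\in[J+1]$, the terms with $j>J$ then sum to at most $2^{n^c-J^{1+\varepsilon}/2}$ in absolute value. Interpolation at these points magnifies errors by at most $K(J,J+1)=2^{O(J\log J)}$. Taking $J=\mathrm{poly}(n,N,j,b)$, we can thus approximate $f_j(G)$ within $2^{-b}$ from values of $k$.

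The same tail bound with $z=1$ gives some $j\le\mathrm{poly}(n)$ with $|f_j(G_t)-f_j(G'_t)|\ge2^{-\mathrm{poly}(n)}$. There are at most $2^{j^2}$ patterns in $f_j$, each with at most $n^j$ homomorphisms to either graph. By Fact B, some pattern of treewidth at least $t$ has a coefficient of absolute value at least $2^{-\mathrm{poly}(n)}$. Apply Proposition 11 to $f_j$. □

For an example, let $\operatorname{sub}(H,G)$ count the subgraphs of $G$ isomorphic to $H$. The decay condition holds for every kernel
$$k(G,G')=\sum_{H,H'}c_{H,H'}\operatorname{sub}(H,G)\operatorname{sub}(H',G')\qquad\text{with }|c_{H,H'}|\le2^{-|V(H)|^3}.$$
Indeed, if $H$ has $h$ vertices, Möbius inversion writes $\operatorname{sub}(H,\cdot)$ in terms of patterns with at most $h$ vertices and with total absolute coefficient at most $h!$. Also, $B$ has at most $2^{n^2+n}$ subgraphs. Within this class, the subgraph features of [11] may be dropped or mixed in any way. As long as the kernel remains complete and has short values, it remains hard.

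## 7 Discussion and Related Work

The argument of [11] has been applied to other models, such as invariant Gaussian processes on graphs [2]. Dym and Gortler [9] meet the same obstacle for invariants of weighted graphs and construct invariants that separate generic inputs. In these works the obstacle is GI. The NP-hardness proof in [11] uses the specific features of the subgraph kernel. Theorems 1 and 2 replace knowledge of the features by regularity and consistency across sizes.

Curticapean, Dell and Marx [6] showed that a finite linear combination of homomorphism counts is as hard as its hardest term. Their reduction is parameterized and is too expensive for patterns of polynomial size. The closest predecessor of Section 3 is the work of Curticapean [5], who obtains polynomial-time reductions from products with the graphs of [3]. His method applies to a given pattern of bounded degree, and under further conditions to its supergraphs. Building on it, Dwivedi, Pago and Seppelt [8] prove VNP-completeness for homomorphism polynomials whose patterns have polynomially large treewidth, and they also treat linear combinations in this non-uniform algebraic setting.

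Propositions 7 and 11 need no condition on degrees, signs or the number of terms. The first is uniform and receives no pattern as input. The second uses only unweighted targets.

Several ingredients are borrowed. A separate symmetry on each edge is the idea behind the graphs of [3], and the invariance of $Z$ is an instance of Valiant's holographic transformations [18]. Garg et al. [10] derive the hardness of generators of certain invariant rings from the uniqueness of an invariant of lowest degree, and Proposition 4 follows the same principle. The rounding kernel adapts the binning features of Rahimi and Recht [15] and the hash graph kernels of Morris et al. [14].

## 8 Conclusions and Future Work

For kernels on weighted graphs that ignore isolated vertices, the cost of completeness depends on regularity. With analytic derivative bounds and short values, it is exactly the cost of counting. With slightly weaker derivative bounds, an isomorphism oracle suffices to evaluate a complete kernel precisely enough to separate simple graphs. For tame kernels there is a similar threshold in the rate of separation.

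Three questions remain. First, our reduction learns about a kernel on small graphs and exploits this on larger ones, so it says nothing about kernels designed independently for each number of vertices. Second, it uses polynomially many bits of precision, and it leaves open what can be achieved with inverse polynomial error. Third, we do not know whether the randomness in Proposition 7 or the advice in Proposition 11 can be removed.
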